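# On the Cost of Reliable Verifier Networks: Order-Optimal Bounds for Logical Forcing, AND–OR Verifiers, and Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghazadeh and Pishro-Nik model a network of AI agents as a factor graph of Boolean verifiers, subject to three kinds of erasure and decoded by logical forcing. We determine, up to an absolute constant, how many verifiers the best such network needs when arity is unrestricted.

Let subclaims be flawed independently with probability $p\le 1/2$. Let all agents share the abstention rate $\epsilon^{\rm V}$, the verifier erasure rate $\epsilon^{\rm C}$, and the channel fidelity $\eta\ge1/2$. For $\delta\le1/2$, leaving at most a fraction $\epsilon^{\rm V}p\delta$ unresolved takes

$$\Theta\!\left(\frac{\epsilon^{\rm V}h(p)+(1-\eta)\ln(1/\delta)}{1-\epsilon^{\rm C}}\right)$$

verifiers per subclaim, where $h$ is the binary entropy. The lower bound covers every finite graph, all Boolean verifiers, and any number of rounds. Monotone read-once AND–OR formulas attain it, whereas mixtures of XOR, AND, OR, implication and Horn verifiers can miss it by an unbounded factor. For fixed parameters with $\eta<1$, we find the optimum as $\delta\to0$ up to an additive constant, and parity checks attain it for every $p$.

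We also determine the order of the optimum when the flaw rate is only known to lie in $[p,p+\Delta]$, assuming $\Delta\le\min(p,1/2-p)$ and $\epsilon^{\rm C}\ge0.01$. Monotone verifiers pay an extra cost proportional to $\Delta$. General verifiers can calibrate themselves and pay in proportion to $\min(\Delta,1-\eta)$.

## I. Introduction

An agent system that checks a long proof or a large program has a limited budget of verifier calls. Aghazadeh and Pishro-Nik [1] describe such a system by binary subclaims, Boolean verifiers, and three erasure tiers: agents abstain, verifiers return nothing, and channels drop messages. They derive density evolution for this model and show that logical forcing is the best sound fixed-round local rule on a given ensemble.

Their optimization theorem gives existence and first-order conditions for the best design in a fixed family. It leaves open how good a design can be once the graph and the verifier functions are both free. This paper answers that question up to an absolute constant.

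### A. Two savings that standard verifiers cannot combine

Two features of a task should make verification cheap. Few agents may abstain, and few subclaims may be flawed.

Parity checks exploit the first feature, since known inputs cancel. But a parity check resolves at most one subclaim, however rare the flaws are. AND checks exploit the second feature, since one pass certifies a whole group. But a single flaw spoils the group, even if that flaw is already known.

The entropy left after the private observations is the *product* $\epsilon^{\rm V}h(p)$. We show that sound message passing can obtain both savings at once.

### B. A toy example: two alternative derivations

Consider the verifier $(x_1\wedge x_2)\vee(x_3\wedge x_4)$, where $1$ means valid. If it passes and $x_3$ is known to be flawed, it certifies $x_1$ and $x_2$ as valid. If it fails and $x_1$ is known to be valid, it certifies $x_2$ as flawed.

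Known flaws thus produce positive certificates, and known valid subclaims produce negative ones. Our construction deepens this formula and alternates between the two uses.

### C. Main contributions

All statements use the assumptions of Section III: independent subclaims, common erasure parameters, $\eta\ge1/2$, and logical-forcing decoding.

**C1. The optimal verifier count (Theorem 1).** We prove the formula in the abstract, uniformly in all five parameters. Monotone verifiers on a single-role ensemble suffice.

**C2. A sharp error floor (Proposition 2, Theorem 2).** With lossy channels, every Boolean network has an error floor. Its best exponent per verifier does not depend on the prior, and parity attains it.

**C3. A separation from the standard templates (Proposition 3).** For $\epsilon^{\rm V}=p$ and perfect verifiers and channels, the templates listed in [1] need $\Omega(p)$ verifiers per subclaim. The optimum is $\Theta(p^2\log(1/p))$.

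**C4. The price of an uncertain prior (Theorem 3).** For $\epsilon^{\rm C}\ge0.01$ and $\Delta\le\min(p,1/2-p)$, we give matching bounds for monotone verifiers and for general verifiers.

### D. Organization of the paper

Section II reviews related work, and Section III states the model and the main theorem. Sections IV and V prove achievability and the converse. Section VI treats calibration. Sections VII and VIII discuss limitations and conclude.

## II. Related Work

### A. Sparse-graph codes and group testing

Parity checks approach the capacity of the erasure channel under peeling [2]. Our use of geometrically shrinking layers is in the spirit of the cascade in [2]. The rate $\epsilon^{\rm V}h(p)$ is the Slepian–Wolf limit [3], whose decoder is global and may err. Error floors of particular parity ensembles are studied in [4] for erased check outputs and in [5] for missing connections.

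Networks of AND verifiers are group testing designs. Mézard and Toninelli [6] and Aldridge [7] show that two-stage certification takes order $p\log(1/p)$ tests per item. Their lower bounds estimate the probability that an item is hidden in all its tests and then apply convexity. We follow that outline. Cheng, Jaggi and Zhou [8] allow tests that depend monotonically on the number of defectives, with decoders that may err.

### B. Monotone Boolean functions

Amplification by iterated monotone formulas goes back to Moore and Shannon [9] and Valiant [10]. Mossel and O'Donnell [11] use recursive constructions to obtain highly noise-sensitive monotone functions. Our verifiers are amplifiers of this kind, operated inside their threshold window. The monotone case of Lemma 5 is the Margulis–Russo formula [12].

### C. What is new

A sensitive input need not be *forced* when other inputs are missing. The new ingredients control this difference in both directions. Lemma 1 shows that a balanced AND–OR tree keeps a constant fraction of its sensitivity as forcing probability. Lemmas 4 and 5 bound the forcing probabilities of an arbitrary Boolean function. To our knowledge, no earlier result gives the optimal order over all Boolean verifiers and all three erasure tiers.

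## III. The Model and the Main Theorem

### A. Networks and erasure tiers

A *network* has $n$ subclaims and $m$ checks, and its *density* is $\alpha=m/n$. Check $a$ computes a Boolean function $f_a$ of a set $\partial a$ of subclaims. The hidden values $X_i\in\{0,1\}$ are independent, with flaw rate $\Pr\{X_i=0\}=p$. We write $\pi_b=\Pr\{X_i=b\}$.

The following events are drawn once, independently of each other and of $X$.

- Each private observation of a subclaim is erased with probability $\epsilon=\epsilon^{\rm V}$.
- Each check output is available with probability $\sigma=1-\epsilon^{\rm C}$.
- Each directed edge is open with probability $\eta$.

Under *logical forcing*, a check with an available output sends value $b$ to input $i$ if only $x_i=b$ is consistent with its output and the values received from its other inputs. A subclaim sends its value to a check once it knows that value from its observation or from another check. Closed edges deliver nothing. Every delivered value is correct.

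The *residual* $P$ is the expected fraction of subclaims that are never resolved. Stopping after finitely many rounds can only increase it.

Throughout,

$$0<p\le\tfrac12,\qquad 0<\epsilon\le1,\qquad0<\sigma\le1,\qquad \tfrac12\le\eta\le1,\qquad 0<\delta\le\tfrac12 .$$

Flaw rates above $1/2$ are handled by exchanging the two values. Put $\gamma=1-\eta$, $\kappa=\sigma\eta$ and $L(x)=-\ln(1-x)$.

The entropy $h$ is measured in bits. Concavity gives $(1-p)\log_2\frac1{1-p}\ge p$, so

$$h(p)\ge p\log_2(2/p)\ge2p.\tag{1}$$

### B. Configuration ensembles

We use two facts about the bounded-degree, role-typed configuration ensembles of [1]. Both concern a fixed number $T$ of rounds as $n\to\infty$.

First, the empirical law of the depth-$(2T+2)$ neighborhoods converges to that of a typed Galton–Watson tree. The unresolved fraction converges to its value $P_{\rm DE}$ on this tree [1, Theorem 1 and its proof]. On the tree, the messages entering a subclaim are independent given its value, and the (value, message) pairs entering a check are independent.

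Second, no $T$-round local protocol whose outputs are never wrong has asymptotic residual below $P_{\rm DE}$ [1, Theorem 7].

Deleting the $o(n)$ checks with a repeated input turns a sample from the ensemble into a network with the same local limit. Its expected $T$-round residual averages a $[0,1]$-valued function of the neighborhood, so the convergence is uniform in the flaw rate. A strict upper bound on $P_{\rm DE}$ therefore transfers to finite networks. In the other direction, our lower bounds for networks pass to all sound fixed-round local protocols on these ensembles.

### C. The optimal density

Let $\alpha^*$ be the infimum of the densities of networks with

$$P\le\epsilon p\delta.\tag{2}$$

Since $\epsilon p$ is the mass of initially hidden flaws, (2) forces all but a fraction $\delta$ of them to be found. Let $\alpha^*_{\rm mon}$ be the same infimum over networks of monotone verifiers. Define

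$$B=\frac{\epsilon h(p)+\gamma\ln(1/\delta)}{\sigma}.$$

**Theorem 1 (Optimal verifier count).** *There is an absolute constant $C$ such that*

$$B/2\le\alpha^*\le\alpha^*_{\rm mon}\le CB.$$

*The upper bound is attained in $O(\log\log(8/\delta))$ rounds by a single-role configuration ensemble. Its verifiers are read-once AND–OR formulas of arity at most $\big(\ln^2(8/\delta)/(\epsilon p)\big)^4$.*

*Operational reading.* Each tier has its own place in $B$. Abstention multiplies the entropy. Channel loss multiplies the reliability demand, and a favorable prior does not reduce that term. Verifier erasure scales the whole budget. This is a global counterpart of the non-interchangeability propositions of [1].

## IV. Achievability with AND–OR Verifiers

For later use, this section lets the actual flaw rate be any point of

$$I=[p,p+\Delta],\qquad 0\le\Delta\le\min(p,\tfrac12-p).$$

Here $\pi_b$ refers to the actual flaw rate. Theorem 1 needs only $\Delta=0$.

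### A. A balanced tree

**Lemma 1 (Forcing by an AND–OR tree).** *Let $b\in\{0,1\}$, $q\in[0,1]$ and $u>0$. There is a monotone read-once formula of arity $d$, with $1/(56u)\le d\le\max(1,u^{-4})$, that has the following property.*

*Suppose the (value, message) pairs at its inputs are independent. Suppose each input equals $b$ with probability at least $q$, and is received as $1-b$ with probability at least $1-q-u$. Then, for every input $j$ and conditionally on $X_j=b$, the output and the other received inputs force $X_j=b$ with probability at least $1/(112ud)$.*

*Proof.* Take $b=1$. The case $b=0$ follows by exchanging AND and OR.

*Construction.* Start from a single input and set $q_0=q$. To pass from height $k$ to height $k+1$, join two disjoint copies of the current formula:

- if $q_k\ge1/2$, use AND and set $q_{k+1}=q_k^2$;
- otherwise, use OR and set $q_{k+1}=1-(1-q_k)^2$.

Define

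$$\lambda_k=2\max(q_k,1-q_k)\in[1,2],\qquad \Lambda_k=\prod_{i<k}\lambda_i .$$

Writing $z=\lambda_k/2$, we have

$$\lambda_k\lambda_{k+1}=4z\max(z^2,1-z^2)\ge\sqrt2.\tag{3}$$

Indeed, $4z^3\ge\sqrt2$ for $z\ge2^{-1/2}$. On $[1/2,2^{-1/2}]$, the concave function $4z(1-z^2)$ has endpoint values $3/2$ and $\sqrt2$.

Stop at the first height $K$ with $u\Lambda_K\ge1/56$. Then $d=2^K\ge\Lambda_K\ge1/(56u)$. If $K\ge1$, then (3) gives $2^{(K-2)/4}\le\Lambda_{K-1}<1/(56u)$, and hence $d\le u^{-4}$. Inequality (3) also gives

$$\sum_{k<K}u\Lambda_k\le\frac1{56}\cdot\frac2{1-2^{-1/2}}<\frac18.\tag{4}$$

*Growth of uncertainty.* Call a subformula *refuted* if it is false even when all its missing inputs are set to $1$. Let $r_0=\min(1,q+u)$, and update $r_k$ through the same gates as $q_k$. By induction, a subformula of height $k$ is true with probability at least $q_k$ and refuted with probability at least $1-r_k$.

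Put $u_k=r_k-q_k\ge0$. At an AND gate $u_{k+1}=u_k(\lambda_k+u_k)$, and at an OR gate $u_{k+1}=u_k(\lambda_k-u_k)$. Since $\lambda_k\ge1$,

$$u_k\le u\Lambda_k\exp\Big(\sum_{i<k}u_i\Big).$$

Induction using (4) and $e^{1/4}<2$ gives $u_k\le2u\Lambda_k$ for $k\le K$. Therefore $\sum_{k<K}u_k\le1/4$.

*Forcing.* Follow the path from leaf $j$ to the root. Suppose the sibling at each AND gate is true and the sibling at each OR gate is refuted. Then $X_j=1$ gives output $1$, while every completion of the received inputs with $x_j=0$ gives output $0$. So $X_j=1$ is forced.

The siblings are independent, and this event has probability at least

$$\prod_{k<K}\frac{\lambda_k-2u_k}{2}\ge\frac{\Lambda_K}{d}\Big(1-2\sum_{k<K}u_k\Big)\ge\frac1{112ud}.\qquad\blacksquare$$

### B. Layers

The *missing mass* of a value at a socket is the probability that the input has that value and is not received.

A *$(b,u,t)$-layer* is a family of checks, with its own socket types, that has the following property on the computation tree for every flaw rate in $I$. If the missing mass of $1-b$ is at most $u$ at each of its sockets, then a subclaim of value $b$ receives no certificate from the layer with probability at most $e^{-t}$.

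**Lemma 2 (Cost of a layer).** *For $u>0$ and $t\ge1$, there is a monotone $(b,u,t)$-layer of density at most $896(u+\Delta)t/\sigma$.*

*Proof.* Choose at most $1+\Delta/u$ grid points such that every possible $\pi_b$ lies in $[q,q+u]$ for some grid point $q$. For each $q$, take the formula of Lemma 1 with parameters $(q,2u)$, and deploy it at density $\rho=448ut/\kappa$.

If this formula has arity $d$, give each subclaim $\lfloor\rho d\rfloor$ or $\lceil\rho d\rceil$ of its sockets, with mean $\rho d$, at uniformly random leaves. Since $\rho d\ge4$, each subclaim gets at least $\rho d/2$ sockets.

The hypotheses of Lemma 1 hold for the grid point with $\pi_b\in[q,q+u]$. Each of the corresponding sockets delivers a certificate with probability at least $\kappa/(224ud)$. All of them fail with probability at most $\exp(-\kappa\rho/(448u))=e^{-t}$.

The total density is at most $(1+\Delta/u)\rho$, and $\kappa\ge\sigma/2$. $\blacksquare$

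### C. Alternating the two kinds of certificate

**Lemma 3 (Schedule).** *There is a finite list of triples $(b,u,t)$, with $t\ge1$ and $u\ge\epsilon p/\ln^2(8/\delta)$, such that*

$$\sum ut\le25\sigma B,\qquad\sum t\le14\ln\frac1{p\delta}.\tag{5}$$

*The union of the corresponding layers, with degrees drawn independently across layers, has $P_{\rm DE}\le\epsilon p\delta/2$ after $O(\log\log(8/\delta))$ rounds, for every flaw rate in $I$.*

*Proof.* Let $w_b$ be the probability that a subclaim has value $b$ and is resolved neither by its observation nor by the layers considered so far. A message entering a later layer uses all earlier layers. Its missing mass of $b$ is therefore at most $w_b+\gamma\pi_b$. Failure probabilities from different layers multiply, because messages are independent given the subclaim's value.

*Stage 0.* Initially $w_0\le2\epsilon p$. Use

$$(b,u,t)=\big(1,\;2p(\epsilon+\gamma),\;\ln(2/p)\big).$$

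Afterwards both $w_0$ and $w_1$ are at most $2\epsilon p$.

*Stages $r=1,\dots,J$.* Let $J$ be the least integer with $2^{J+1}-2\ge\ln(8/\delta)$. At stage $r$, use one layer for each value $b$, with

$$u=2\epsilon p\,4^{1-r}+\gamma,\qquad t=2^r .$$

By induction, before stage $r$ we have $w_b\le2\epsilon p\,e^{-(2^r-2)}\le2\epsilon p\,4^{1-r}$. The hypothesis of both layers therefore holds. After stage $J$, we have $w_0+w_1\le\epsilon p\delta/2$.

Each stage takes one round. Minimality of $J$ gives $2^J<\ln(8/\delta)+2\le2\ln(8/\delta)$, which yields the bounds on $u$ and on the number of rounds. Using (1),

$$\begin{aligned}\sum ut&\le2(\epsilon+\gamma)h(p)+16\epsilon p+\gamma\big(4\ln(8/\delta)+4\big)\\&\le10\epsilon h(p)+\gamma\big(4\ln(8/\delta)+6\big),\\ \sum t&\le\ln(2/p)+4\ln(8/\delta)+4 .\end{aligned}$$

These imply (5), since $p,\delta\le1/2$. $\blacksquare$

Lemmas 2 and 3 with $\Delta=0$ prove the upper bound of Theorem 1, with $C=896\cdot25$. The arity bound follows from Lemma 1.

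## V. Converse: Bounds for Every Finite Network

### A. The entropy bound

**Proposition 1.** *Every network satisfies $\sigma\alpha\ge\epsilon h(p)-P$.*

*Proof.* Given the private observations and all erasure indicators, $X$ has entropy $n\epsilon h(p)$. The available check outputs reduce this by at most $\sigma m$ bits. Together these data determine the decoder's output, which is correct wherever it is resolved. At most $nP$ bits of entropy can remain. $\blacksquare$

### B. A universal error floor

Write $x^i$ for $x$ with coordinate $i$ flipped. For $i\in\partial a$, let $U\subseteq\partial a\setminus\{i\}$ contain each element independently with probability $\gamma$. Define

$$c_{a,i}(x)=\Pr\big\{f_a(x')\ne f_a(x)\text{ for every }x'\text{ that agrees with }x^i\text{ outside }U\big\}.$$

Take $U$ to be the set of other inputs whose edges into $a$ are closed. Check $a$ can deliver a certificate to $i$ only if the displayed event holds, its output is available, and the edge $a\to i$ is open.

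Given $X=x$, these conditions involve disjoint sets of erasure indicators for different checks. Hence, on any graph,

$$\Pr\{i\text{ is never resolved}\mid X=x\}\ge\epsilon\exp\Big(-\sum_{a:\,i\in\partial a}L\big(\kappa c_{a,i}(x)\big)\Big).\tag{6}$$

At one input $x$, a check may be able to certify arbitrarily many subclaims, as a passing AND does. We obtain a uniform bound by charging each certificate to the neighboring input that it rules out. For $\eta<1$, define

$$E=\max_{d\ge1}\;d\,L(\sigma\eta^d).$$

**Lemma 4 (Flipping).** *Let $\eta<1$. For every check $a$ and every $y$,*

$$\sum_{i\in\partial a}L\big(\kappa c_{a,i}(y^i)\big)\le E\le\frac{\sigma}{2\gamma}.$$

*Proof.* Let $S=\{k:f_a(y^k)\ne f_a(y)\}$, and consider the event defining $c_{a,i}(y^i)$.

Taking $x'=y$ shows that the event requires $i\in S$. If some $k\in S\setminus\{i\}$ also lies in $U$, then $f_a(y^k)=f_a(y^i)$, and $x'=y^k$ violates the event. Thus

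$$c_{a,i}(y^i)\le\mathbf 1\{i\in S\}\,\eta^{|S|-1}.$$

The sum is zero if $S$ is empty. Otherwise it is at most $|S|\,L(\sigma\eta^{|S|})\le E$.

For the second inequality, put $z=\eta^d$. Convexity gives $L(\sigma z)\le\sigma L(z)$. The inequality $\ln(1/z)\le(1-z)/\sqrt z$, applied to $z$ and to $1-z$, gives $\ln(1/z)L(z)\le\sqrt{z(1-z)}\le1/2$. Therefore

$$dL(\sigma\eta^d)\le\frac{\sigma}{2\ln(1/\eta)}\le\frac\sigma{2\gamma}.\qquad\blacksquare$$

**Proposition 2 (Error floor).** *For $\eta<1$, every network satisfies $P\ge\epsilon p\,e^{-\alpha E}$.*

*Proof.* Let $\mu$ be the law of $X$, and put $A_i(y)=\sum_{a:\,i\in\partial a}L(\kappa c_{a,i}(y^i))$. Lemma 4 gives $\sum_iA_i(y)\le mE$ for every $y$.

Substitute $x=y^i$ in (6), and apply Jensen's inequality with $i$ uniform and $Y\sim\mu$:

$$P\ge\frac\epsilon n\sum_{i,y}\mu(y^i)e^{-A_i(y)}=\epsilon\,\mathbb E\exp\Big(-\ln\frac{\mu(Y)}{\mu(Y^i)}-A_i(Y)\Big)\ge\epsilon e^{-D-\alpha E}.$$

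Here $D=\mathbb E\ln\frac{\mu(Y)}{\mu(Y^i)}=(1-2p)\ln\frac{1-p}p\le\ln\frac1p$. $\blacksquare$

*Remark 1 (Correlated subclaims).* Independence of the hidden values was used only to evaluate $D$. The bound $P\ge\epsilon e^{-D-\alpha E}$ holds for every prior $\mu$ of full support.

*Proof of the lower bound in Theorem 1.* Suppose (2) holds. Proposition 1 and (1) give $\sigma\alpha\ge\frac34\epsilon h(p)$. Proposition 2 and Lemma 4 give $\sigma\alpha\ge2\gamma\ln(1/\delta)$, which is trivial when $\gamma=0$. Hence $B\le(\frac43+\frac12)\alpha\le2\alpha$. $\blacksquare$

### C. XOR specialization: the exact exponent

**Theorem 2 (High reliability).** *Fix $p$, $\epsilon$, $\sigma$ and $\eta<1$. As $\delta\to0$,*

$$\frac{\ln(1/\delta)}E\le\alpha^*\le\frac{\ln(1/\delta)}E+O(1).$$

*The upper bound uses only parity checks.*

*Proof.* The lower bound is Proposition 2.

For the upper bound, let $d$ attain $E$ and put $c=\sigma\eta^d<1$. Give each subclaim one unary check and $\ell$ parity checks of arity $d$. The density is $1+\ell/d$.

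The unary checks resolve each outgoing message with probability at least $\kappa$. One round later, a message to a parity check is unresolved with probability at most $z=(1-c\kappa^{d-1})^{\ell-1}$. Therefore

$$P_{\rm DE}\le\big(1-c(1-z)^{d-1}\big)^\ell\le(1-c+dz)^\ell=(1+o(1))\,e^{-E\ell/d},$$

because $\ell z\to0$ as $\ell\to\infty$. This falls below $\epsilon p\delta$ for some $\ell$ with $\ell/d=\ln(1/\delta)/E+O(1)$. $\blacksquare$

*Remark 2 (Soundness and the Fano bound).* Section XIV of [1] asks whether an information-theoretic converse, valid without soundness, can match the performance of logical forcing. That question concerns a given ensemble. For optimized designs, Theorem 1 shows that the entropy bound has the right order exactly when $\gamma\ln(1/\delta)=O(\epsilon h(p))$.

No converse that also covers guessing protocols can match $B$ in general. Use a single $\big(1,\,p(\epsilon+\gamma),\,\ln\frac1{p\delta}\big)$-layer and declare every unresolved subclaim flawed. The asymptotic error rate is at most $\epsilon p\delta$, and the density is $O\big(\frac p\sigma\ln\frac1{p\delta}\big)$. This tends to zero with $p$, whereas $B\ge\gamma\ln(1/\delta)/\sigma$.

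### D. The standard templates

The examples in [1] are XOR, AND, OR, implication and Horn verifiers. Up to negating the output, each is a parity or a conjunction of literals.

**Proposition 3 (Separation).** *A network of such verifiers that satisfies (2) has*

$$\alpha\ge\frac{3\min(\epsilon,p)}{8\sigma}.$$

*Proof.* Charge each initially erased subclaim that is eventually resolved to a check that first certifies it.

A parity check certifies an input only after all its other inputs are resolved, so it is charged at most once. The same holds for a conjunction with value $0$. A conjunction of $d$ literals has value $1$ with probability at most $(1-p)^d$, and it then has $\epsilon d$ initially erased inputs on average.

Since $d(1-p)^d\le1/p$, each check has expected charge at most $\sigma(1+\epsilon/p)$. The expected total charge is $n(\epsilon-P)\ge3n\epsilon/4$. Hence $\sigma\alpha\ge\frac34\cdot\frac{\epsilon p}{\epsilon+p}\ge\frac38\min(\epsilon,p)$. $\blacksquare$

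For $\epsilon=p$ and $\eta=1$, these networks are larger than optimal by a factor $\Omega\big(1/(p\log(1/p))\big)$.

## VI. Calibration of the Prior

The trees of Section IV are tuned to the flaw rate, which in practice must be estimated. We now show how much of this dependence is unavoidable.

Let $\alpha^*(\Delta)$ be the infimal density of a single network that has $P\le\epsilon p\delta$ at every flaw rate in $I=[p,p+\Delta]$. Define $\alpha^*_{\rm mon}(\Delta)$ in the same way for monotone verifiers.

**Theorem 3 (Price of an uncertain prior).** *Let $0\le\Delta\le\min(p,1/2-p)$ and $\epsilon^{\rm C}\ge0.01$. With absolute implied constants,*

$$\alpha^*_{\rm mon}(\Delta)=\Theta\Big(B+\frac\Delta\sigma\ln\frac1{p\delta}\Big),\qquad \alpha^*(\Delta)=\Theta\Big(B+\frac{\min(\Delta,\gamma)}\sigma\ln\frac1{p\delta}\Big).$$

*The upper bounds also hold for $\epsilon^{\rm C}<0.01$.*

*In words.* A monotone network must keep separate verifiers for the different plausible flaw rates. A general verifier can estimate the flaw rate from its own inputs, down to a resolution set by the channel loss.

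### A. A last-change bound

Write $\mathbb E_s$ for expectation at flaw rate $s$, and put

$$F_a(s)=\sum_{i\in\partial a}\mathbb E_s\big[c_{a,i}(X)\mid X_i=1\big].$$

**Lemma 5.** *Let $0\le\theta\le\Delta$. If $f_a$ is monotone, or if $\theta\le\gamma/2$, then $\int_p^{p+\theta}F_a(s)\,ds\le1$.*

*Proof.* Take independent uniform variables $\tau_i\in[0,1]$, and set $X_i(s)=\mathbf 1\{\tau_i>s\}$. Then $X(s)$ has flaw rate $s$. Let $G_i$ be the event that $f_a(X(s))$ changes during $[p,p+\theta]$ and that its last change there occurs at $\tau_i$. These events are almost surely disjoint.

Condition on $\tau_i=s$ in this interval and on the state $x$ just before time $s$. We claim that $G_i$ has conditional probability at least $c_{a,i}(x)$.

If $f_a$ is monotone, then $c_{a,i}(x)>0$ implies a change at time $s$. There can be no other change, so the claim holds.

If instead $\theta\le\gamma/2$, each other coordinate equal to $1$ flips during $(s,p+\theta]$ independently, with probability at most $\theta/(1-s)\le\gamma$. The set of flipped coordinates can thus be coupled to lie inside $U$. On the event defining $c_{a,i}(x)$, the output changes at time $s$ and stays fixed until $p+\theta$. The claim again holds.

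Given $\tau_i=s$, the state $x$ has the law of $X$ at flaw rate $s$ conditioned on $X_i=1$. Integrating over $s$ and summing over $i$ gives $\int_p^{p+\theta} F_a\le\sum_i\Pr(G_i)\le1$. $\blacksquare$

*Proof of the lower bounds in Theorem 3.* Let $\theta=\Delta$ for a monotone network, and $\theta=\min(\Delta,\gamma/2)$ for a general one. Theorem 1 gives $\alpha\ge B/2$, so assume $\theta>0$.

By Lemma 5, some $s\in[p,p+\theta]$ has $\sum_aF_a(s)\le m/\theta$. Convexity gives $L(\kappa c)\le cL(\sigma)$ for $c\in[0,1]$. Apply (6) at flaw rate $s$, keep only subclaims of value $1$, and use Jensen's inequality:

$$\epsilon p\delta\ge(1-s)\,\epsilon\exp\big(-\alpha L(\sigma)/\theta\big).$$

Now $1-s\ge1/2$ and $p\delta\le1/4$. Also $L(\sigma)\le5\sigma$ for $\sigma\le0.99$. Hence

$$\alpha\ge\frac\theta{10\sigma}\ln\frac1{p\delta}.$$

Averaging this with $\alpha\ge B/2$ proves both lower bounds. $\blacksquare$

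### B. Self-calibrating verifiers

*Proof of the upper bounds in Theorem 3.* Lemmas 2 and 3 give the monotone bound. They also give the general bound when $\Delta\le\gamma$. For the remaining case, by (5) it suffices to build each layer of the schedule at density $O((u+\gamma)t/\sigma)$.

*Reference subclaims.* Set aside a fraction $\zeta$ of the subclaims as a second role. Give each of them enough unary checks that, after one round, it is unresolved with probability below $\epsilon p\delta/2$ and below every $u$ in the schedule. Choose $\zeta>0$ small enough that these checks add density at most $B$. The layers now only need to serve the other subclaims.

*The template.* Fix $(b,u,t)$ and put $v=u+\gamma$. Take two partitions of the real line into cells of length $16v$, offset by $8v$. In at least one of them, $\pi_b$ is at distance at least $4v$ from the boundary of its cell.

Each partition defines one template. The template has $N=\lceil v^{-2}\rceil$ reference inputs, and a separate block of ordinary inputs for each cell meeting $[0,1]$. It computes the fraction of reference inputs equal to $b$ and selects the cell containing that fraction. It then outputs the formula of Lemma 1 on that cell's block. The formula has parameters $(q,17v)$, where $q$ is the larger of zero and the cell's left endpoint.

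*Forcing.* Use a partition in which $\pi_b$ is at least $4v$ from the boundary. Each reference input is missing with probability at most $v$. By Chebyshev's inequality, each of the following has probability at most $1/4$:

- the empirical fraction differs from $\pi_b$ by at least $v$;
- the fraction of missing reference inputs is at least $2v$.

So with probability at least $1/2$, every completion of the received reference inputs selects the cell containing $\pi_b$. On this event, which is independent of the blocks, the check forces exactly as that cell's formula does.

For that cell, $q\le\pi_b\le q+16v$, so Lemma 1 applies. If its block has arity $d$, each socket in the block has forcing probability at least $1/(3808vd)$.

*Density.* Deploy both templates at $\rho=7616vt/\kappa$ copies per ordinary subclaim. Distribute the sockets of each block as in Lemma 2; here $\rho d\ge8$. The failure probability is at most $\exp(-\kappa\rho/(7616v))=e^{-t}$.

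Spread the reference sockets evenly over the reference subclaims, whose degrees are then bounded independently of $n$. The layer has density $O((u+\gamma)t/\sigma)$, as required. $\blacksquare$

## VII. Outlook

### A. Limitations of the present results

We count verifier calls and do not charge for edges or for evaluating a verifier. Large arity is unavoidable at low density: (2) requires three quarters of the subclaims to meet a check, so the mean arity is at least $3/(4\alpha)$. We do not claim that our arities are optimal.

The constant $C$ is large and has not been optimized. The constructions also rely on independent subclaims with a common flaw rate.

On graphs with short cycles, our lower bounds concern logical forcing only. Another sound protocol could relay values around a closed edge.

### B. Sharp constants

Theorem 2 gives the sharp constant as $\delta\to0$ with lossy channels. We do not determine the sharp constant in the entropy term, or the best floor exponent of monotone verifiers. The lower bounds of Theorem 3 are also not shown to be uniform as $\epsilon^{\rm C}\to0$.

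## VIII. Conclusion

For independent subclaims and common erasure parameters with $\eta\ge1/2$, the least number of verifiers needed by logical forcing is, up to a constant, an entropy term plus a channel-loss term. No graph and no Boolean verifier improves this order. Monotone AND–OR trees attain it when the flaw rate is known, and they can outperform every mixture of the standard templates by an unbounded factor. Theorem 3 quantifies how accurately that flaw rate must be known.
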